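# Coloring Semirandom Graphs When the Adversary Moves First

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the semirandom models of Feige and Kilian, random edges are placed around a planted solution, and an adversary who has seen them adds further edges. Finding a $k$-coloring or a large independent set is then NP-hard until the random edges have logarithmic average degree. We ask whether the adversary needs to see the random edges.

For coloring it does. Let $H$ be any $n$-vertex graph with a $k$-coloring whose classes have equal size, and add each bichromatic pair as an edge independently with probability $p$. We give a polynomial time algorithm that $k$-colors the resulting graph with high probability whenever $p\ge Ck^2/n$, where $C$ is an absolute constant. For constant $k$, this requires $O(n)$ random edges, whereas previous algorithms for arbitrary $H$ required $\Omega(n\log n)$. For every constant $k\geq 3$ the bound is optimal up to a constant factor: unless $NP\subseteq BPP$, there is no such algorithm for $p\le ck/n$, where $c>0$ is an absolute constant.

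For independent sets of size $\alpha n$, with $\alpha$ constant, the adversary does not need to see the random edges. Unless $NP\subseteq BPP$, the threshold remains at $\ln n/\alpha n$.

## 1 Introduction

### 1.1 The order of moves

A random graph with a planted 3-coloring can be colored in polynomial time once its average degree exceeds a large constant. This is a theorem of Alon and Kahale [2]. To test the robustness of such results, Blum and Spencer [4] allowed an adversary to add edges that respect the planted coloring. Feige and Kilian [9] showed that this adversary costs exactly a logarithmic factor: average random degree of order $\log n$ suffices, and with much less the problem is NP-hard. They proved a similar result for independent sets.

The adversary in their hardness proofs locates the vertices that received no random edge and builds a hard instance on them. To do so it must move last. Feige and Kilian mention that their framework is more adversarial than one in which a worst-case instance is chosen first and noise is applied afterwards, but they do not measure the difference. The second order of moves is the one familiar from smoothed analysis [20], and it is appropriate whenever the noise is unrelated to the instance.

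Is the logarithm the price of worst-case structure, or only the price of letting that structure be fitted to the random edges? We show that coloring and independent set give opposite answers.

### 1.2 Semirandom models with an oblivious adversary

**A model for $k$-coloring.** Given $n$, $k$ and $p$, where $k$ divides $n$, the input is generated as follows.

1. The vertex set $V$ is randomly partitioned into classes $V_1,\ldots,V_k$ of size $n/k$. We write $\sigma(v)$ for the class of $v$.
2. The adversary, knowing $\sigma$, chooses any graph $H$ that is properly colored by $\sigma$.
3. Each pair $uv$ with $\sigma(u)\ne\sigma(v)$ is placed in a graph $R$ with probability $p$, independently of everything else.

The algorithm receives $k$ and $G=H\cup R$, and must output some proper $k$-coloring of $G$. It is not told which edges are random.

**A model for independent sets.** A set $S$ of $\alpha n$ vertices is chosen at random, and the adversary chooses any graph $H$ in which $S$ is independent. Each pair in $S\times\bar S$ is then placed in $R$ independently with probability $p$. Given $G=H\cup R$, the algorithm must output some independent set of size $\alpha n$.

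We call these adversaries *oblivious*. They are computationally unbounded and may toss their own coins. Letting $H$ depend on $R$ gives the *adaptive* adversaries of [9].

**Notation:** We identify a graph with its edge set, write $G[T]$ for an induced subgraph, and write $N_H(u)$ for the neighbors of $u$ in $H$. In the coloring model, $m=n/k$.

### 1.3 Our results

**Theorem 1** *There are an absolute constant $C$ and a deterministic polynomial time algorithm with the following property. For every $k\ge3$ (possibly depending on $n$), every $p\ge Ck^2/n$ and every oblivious adversary, the algorithm finds a proper $k$-coloring of $G$ with probability $1-O(1/n)$.*

The degree of the polynomial does not depend on $k$. For constant $k$, the case of empty $H$ is the theorem of Alon and Kahale. For arbitrary $H$, the best previous bound that we know of is $np\ge\max\{(1+\epsilon)k\ln n,\,C_0k^2\}$, due to Coja-Oghlan [6], which holds against adaptive adversaries as well. Theorem 1 removes the logarithmic term. Against adaptive adversaries this is impossible unless $NP\subseteq BPP$ [9, 6].

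Theorem 1 covers every distribution in which the bichromatic pairs are independent edges with arbitrary probabilities $p_{uv}\ge p$: put $uv$ in $H$ with probability $(p_{uv}-p)/(1-p)$. In particular, it covers a worst-case graph in which every bichromatic pair is flipped with probability $p$, for $Ck^2/n\le p\le1/2$.

A linear number of random edges is also necessary.

**Theorem 2** *There is an absolute constant $c>0$ with the following property. Let $k\ge3$ and $\eta>0$ be constants, and let $p\le ck/n$. Unless $NP\subseteq BPP$, no randomized polynomial time algorithm $k$-colors $G$ with probability at least $\eta$ for all large $n$ and all oblivious adversaries.*

For independent sets, Feige and Kilian give an algorithm that succeeds against adaptive adversaries when $p\geq(1+\epsilon)\ln n/\alpha n$. Making the adversary oblivious does not even change the leading constant.

**Theorem 3** *Let $\alpha,\epsilon,\eta\in(0,1)$ be constants, and let $p\le(1-\epsilon)\ln n/\alpha n$. Unless $NP\subseteq BPP$, no randomized polynomial time algorithm finds an independent set of size $\alpha n$ in $G$ with probability at least $\eta$ for all large $n$ and all oblivious adversaries.*

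### 1.4 Techniques and related work

Algorithms for sparse planted coloring usually determine the colors of most vertices, show that the rest of the graph has connected components of logarithmic size, and finish by exhaustive search. This is the approach of [2], and of David and Feige [7] for colorings planted at random in an expander. Krivelevich and Vilenchik [16] and Böttcher and Vilenchik [5] handle semirandom graphs of constant random degree by restricting where the adversary may add edges.

With an arbitrary $H$, the components need not be small. Let $k=3$ and $p=C/n$, and let $H$ be complete between $V_1$ and $V_2$. A constant fraction of the vertices in these two classes have no neighbor in $V_3$. Any one of them could be given color 3, so their colors are not determined, and they span a connected graph of linear size.

Our main idea is to orient the edges. Draw an arc from $u$ to a neighbor $v$ if both are uncolored and the planted color of $v$ is still available to $u$. Such an arc requires *all* neighbors of $u$ in the class of $v$ to be uncolored, so high degree in $H$ works against the adversary. In-degrees may be huge, but we show that every vertex reaches only logarithmically many vertices. A strongly connected component with no entering arcs can be colored without taking an option from any other vertex. The algorithm does not know the arcs, but it can find a partial coloring with this property by a short search. Such partial solutions are known in satisfiability as autarkies [8, 19].

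To color most of the vertices we use the relaxation of Frieze and Jerrum [10], which Coja-Oghlan [6] applied to semirandom coloring. We analyze it on a core built as in [2]. In [9], monotonicity of a semidefinite program is what makes the bisection algorithm robust. Here monotonicity has a second use: it lets us apply Harris's inequality to the set of uncolored vertices.

The difficulty in Theorem 2 is that the random edges depend on the planted coloring, while a reduction must generate them without knowing it. We encode the hard instance so that the colors of a small random fraction of its vertices can be simulated. This uses ideas from locally simulatable witnesses [15] and leakage-resilient circuits [14, 1], in particular the recursive composition of Ananth, Ishai and Sahai [3]. We give a self-contained version of what we need.

## 2 Finding $k$-colorings

The algorithm has two phases. Phase 1 colors most vertices, and never disagrees with $\sigma$. Phase 2 colors the rest, not necessarily according to $\sigma$.

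We may assume that $p=Ck^2/n$. For larger $p$, write $R$ as the union of two independent random graphs, one of this density, and regard the other as part of $H$. We fix $\sigma$ and $H$, so that only $R$ is random. Set
$$d=np=Ck^2,\qquad \Delta=mp=Ck,\qquad \gamma=(2d)^{-4}.$$
Throughout, $C$ is a sufficiently large absolute constant.

### 2.1 Preliminaries

Let $A$ be the adjacency matrix of $R$. The matrix $\mathbb EA$ has entry $p$ on bichromatic pairs and $0$ elsewhere.

**Definition 1** *The graph $R$ is* typical *if there is a set $K\subseteq V$, with parts $K_a=K\cap V_a$, such that:*

1. *$|V\setminus K|\le\gamma m$.*
2. *For $a\ne b$, every vertex of $K_a$ has between $0.9\Delta$ and $1.05\Delta$ neighbors in $K_b$.*
3. *The principal submatrix of $A-\mathbb EA$ on $K$ has spectral norm at most $\Delta/5$.*

**Lemma 4** *The graph $R$ is typical with probability $1-O(n^{-4})$.*

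The proof is standard and is given in the appendix.

### 2.2 Coloring most vertices using semidefinite programming

Let $J$ be the all-ones matrix, and let $\mathcal X$ be the set of symmetric $n\times n$ matrices $X$ satisfying
$$X_{vv}=1,\qquad X_{uv}\ge0,\qquad X-J/k\succeq0 .$$
For a graph $G$ and vertices $u,v$, define
$$h_G(u,v)=\min_{X\in\mathcal X}\Big(X_{uv}+\sum_{ij\in G}X_{ij}\Big).$$
This function has two properties.

*Monotonicity.* Adding edges to $G$ cannot decrease $h_G(u,v)$.

*Soundness.* If some proper $k$-coloring of $G$ gives $u$ and $v$ different colors, then $h_G(u,v)=0$. Indeed, the 0–1 matrix indicating equality of colors lies in $\mathcal X$, by the Cauchy–Schwarz inequality.

The set $\mathcal X$ is bounded. Within the matrices of unit diagonal, it contains a ball of constant radius around $(I+J)/2$. Hence the ellipsoid method [12] computes $h_G(u,v)$ within additive error $1/4$ in polynomial time.

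> **Phase 1**
>
> 1. Link $u$ and $v$ if the computed value of $h_G(u,v)$ exceeds $1/2$.
> 2. Let $F_1,\ldots,F_k$ be the connected components of the graph of links that have more than $m/2$ vertices. Fail if their number is not $k$.
> 3. Give color $a$ to $F_a$, and let $W=V\setminus\bigcup_aF_a$.
> 4. For $u\in W$, let $L(u)$ be the set of colors $a$ such that $u$ has no neighbor in $F_a$.

**Lemma 5** *If $R$ is typical, then $h_R(u,v)\ge1$ whenever $u$ and $v$ lie in the same part $K_a$.*

**Proof:** Fix $X\in\mathcal X$ and write $X_{uv}=\langle w_u,w_v\rangle$ for unit vectors $w_v$. Let $\mu_a$ be the average of the $w_v$ over $K_a$. For $v\in K_a$ put $y_v=w_v-\mu_a$, and define
$$M_{ab}=\langle\mu_a,\mu_b\rangle,\qquad Q=\sum_{v\in K}\|y_v\|^2=\sum_a|K_a|(1-M_{aa}).$$
Apply $X\succeq J/k$ to the vector that equals $1/|K_a|$ on each $K_a$ and vanishes outside $K$. This gives $\sum_{a,b}M_{ab}\ge k$, and so
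$$\sum_{a\ne b}M_{ab}\ \ge\ \sum_a(1-M_{aa})\ \ge\ Q/m. \tag{1}$$

For $u\in K_a$ and $v\in K_b$, where $a\ne b$, we have
$$X_{uv}=\langle w_u,\mu_b\rangle+\langle\mu_a,w_v\rangle-M_{ab}+\langle y_u,y_v\rangle .$$
Sum this over the edges of $R$ between $K_a$ and $K_b$. The numbers $\langle w_u,\mu_b\rangle$ are nonnegative, and their average over $K_a$ is $M_{ab}$. Since $|K_a|\ge0.99m$, the first term contributes at least $0.89\Delta mM_{ab}$. So does the second. There are at most $1.05\Delta m$ edges, so the first three terms together contribute at least $0.7\Delta mM_{ab}$. Summing over ordered pairs $a\ne b$ and using (1),
$$2\sum_{ij\in R[K]}X_{ij}\ \ge\ 0.7\Delta Q+\sum_{u,v\in K}A_{uv}\langle y_u,y_v\rangle .$$

The matrix $\mathbb EA$ is constant on each block $K_a\times K_b$, and the $y_v$ sum to zero on each $K_a$. We may therefore replace $A$ by $A-\mathbb EA$ in the last sum, which shows that this sum is at least $-\Delta Q/5$. It follows that $\sum_{ij\in R}X_{ij}\ge\Delta Q/4\ge Q$.

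Finally, if $u$ and $v$ are distinct vertices of $K_a$, then
$$1-X_{uv}=\tfrac12\|y_u-y_v\|^2\le\|y_u\|^2+\|y_v\|^2\le Q .$$
Thus $X_{uv}+\sum_{ij\in R}X_{ij}\ge1$. The case $u=v$ is trivial. $\square$

### 2.3 The distribution of the uncolored vertices

The set $W$ depends on $H$. We place it inside a set that does not.

**Definition 2** *A vertex $v\in V_a$ is* anchored *if $h_R(u,v)\ge1$ for more than $m/2$ vertices $u\in V_a$. Let $U$ be the set of vertices that are not anchored.*

**Lemma 6** *If $R$ is typical, then $|U|\le\gamma m$ and Phase 1 does not fail. After renaming the colors, $V_a\setminus U\subseteq F_a\subseteq V_a$ for every $a$. Consequently $W\subseteq U$, and $\sigma(u)\in L(u)$ for all $u\in W$.*

**Proof:** By Lemma 5, every vertex of $K$ is anchored. Hence $|U|\le\gamma m$ and every class contains an anchored vertex. By soundness, each component of the graph of links lies inside one class, so each class contains at most one component with more than $m/2$ vertices. By monotonicity, every anchored vertex lies in such a component. $\square$

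The next lemma says that, for the purpose of union bounds, $U$ behaves like a sparse random set independent of $R$.

**Lemma 7** *For every fixed set $T$ of vertices and every fixed set $\Phi$ of pairs,*
$$\Pr[T\subseteq U\text{ and }\Phi\subseteq R]\le p^{|\Phi|}\big(\gamma^{|T|}+O(n^{-4})\big).$$

**Proof:** By monotonicity of $h$, the event $T\subseteq U$ is decreasing in the edges of $R$. The event $\Phi\subseteq R$ is increasing. Harris's inequality [13] states that in a product space two such events are negatively correlated. The left side is therefore at most $p^{|\Phi|}\Pr[T\subseteq U]$.

The distribution of $U$ is invariant under permutations of $V$ that preserve each class. Thus, conditioned on the sizes $|U\cap V_a|$, the set $U$ is uniform among the sets with these sizes. If all sizes are at most $\gamma m$, the conditional probability that $T\subseteq U$ is at most $\gamma^{|T|}$. By Lemmas 4 and 6, some size is larger with probability $O(n^{-4})$. $\square$

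### 2.4 Completing the coloring

Let $W'\subseteq W$ be the set of vertices that are still uncolored. The lists $L(u)$ never change.

**Definition 3** *A* safe coloring *in $W'$ is a proper coloring $\tau$ of $G[T]$, for some nonempty $T\subseteq W'$, such that $\tau(v)\in L(v)$ for all $v\in T$, and $\tau(v)\notin L(u)$ whenever $v\in T$ is adjacent to $u\in W'\setminus T$.*

A safe coloring conflicts neither with Phase 1 nor with any later choice from the lists. Hence any sequence of safe colorings that exhausts $W$ completes a proper coloring of $G$.

> **Phase 2**
>
> Start with $W'=W$. While $W'\neq\emptyset$:
>
> 1. For each $v\in W'$ and $a\in L(v)$, run the following search from $T=\{v\}$ and $\tau(v)=a$. If some $u\in W'\setminus T$ has a neighbor $v'\in T$ with $\tau(v')\in L(u)$, add the first such $u$ to $T$ and branch over its colors in $L(u)$. Abandon a branch if $\tau$ is improper or $|T|>\log_kn$. If there is no such $u$, then $\tau$ is safe.
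> 2. If a safe coloring was found, keep it and delete its vertices from $W'$. Otherwise fail.

Step 1 examines at most $n\cdot k^{\log_kn}=n^2$ branches that respect the size bound, so Phase 2 runs in polynomial time.

For the analysis, suppose that $R$ is typical. Define a digraph $D$ on $W$ that has an arc $u\to v$ whenever $uv\in G$ and $\sigma(v)\in L(u)$. We count a vertex among those that it reaches.

**Lemma 8** *If every vertex reaches at most $\log_kn$ vertices in $D$, then Phase 2 does not fail.*

**Proof:** Consider any nonempty $W'\subseteq W$. The digraph $D[W']$ has a strongly connected component $T^*$ that no arc of $D[W']$ enters. By assumption, $|T^*|\le\log_kn$.

Start the search at a vertex of $T^*$, and follow the branch on which $\tau$ agrees with $\sigma$. If $u$ is added because of a vertex $v'\in T^*$, then $u\to v'$ is an arc, and so $u\in T^*$. This branch remains inside $T^*$ and is always proper. It therefore ends in a safe coloring. $\square$

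The algorithm may keep a safe coloring that disagrees with $\sigma$. This does no harm, because the lemma applies to every $W'$.

### 2.5 Every vertex reaches few vertices

**Lemma 9** *With probability $1-O(1/n)$, the graph $R$ is typical and every vertex reaches at most $\log_kn$ vertices in $D$.*

**Proof:** Let $s=\lceil\ln n/\ln(2d)\rceil$. Then $(2d)^{s-1}<n\le(2d)^s$, and in particular $s-1\le\log_kn$. We encode the event that a vertex $v_1$ reaches at least $s$ vertices by a short word. The number of words will not depend on the degrees in $H$.

The alphabet consists of a symbol $\mathsf{next}$, the $k$ colors, and the $n$ vertices. A decoder, which knows only $H$, $\sigma$ and $v_1$, keeps a list of distinct vertices and a pointer into the list. Initially the list contains only $v_1$. When the pointer is at $u$, the symbols act as follows.

- A color $b$ appends the unlisted vertices of $N_H(u)\cap V_b$, in a fixed order.
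- A vertex $v$ appends $v$ and *records* the pair $uv$.
- The symbol $\mathsf{next}$ advances the pointer.

The decoder halts as soon as the list has $s$ vertices, even in the middle of appending a set. Call a word *valid* if the pointer stays within the list, every symbol other than $\mathsf{next}$ appends at least one new vertex, and the decoder halts exactly at the end of the word. A valid word has length at most $2s-2$. It determines a set $T$ of $s$ vertices and a set $\Phi$ of recorded pairs, with one distinct pair for each vertex symbol.

Suppose that $R$ is typical and that $v_1\in W$ reaches at least $s$ vertices. Run breadth-first search in $D$ from $v_1$. When the pointer is at $u$ and there is an arc $u\to v$ with $v$ unlisted, write the color $\sigma(v)$ if $uv\in H$, and write $v$ otherwise. When there is no such arc, write $\mathsf{next}$.

If we write $v$, then the recorded pair is in $R$. If we write $b=\sigma(v)$, then $b\in L(u)$, so $u$ has no neighbor in $F_b$. Hence the whole set $N_H(u)\cap V_b$ lies in $W$. The search therefore produces a valid word with $T\subseteq W\subseteq U$ and $\Phi\subseteq R$.

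It remains to take a union bound. Give each vertex symbol weight $p$ and each other symbol weight $1$, so that a valid word has weight $p^{|\Phi|}$. The total weight of the alphabet is $1+k+np\le2d$. The total weight of the valid words for $v_1$ is thus at most
$$\sum_{\ell\le2s-2}(2d)^\ell\le2(2d)^{2s-2}\le2n^2 .$$
Also $\gamma^s\le n^{-4}$. By Lemma 7, the probability that some $v_1$ has a valid word with $T\subseteq U$ and $\Phi\subseteq R$ is at most $n\cdot2n^2\cdot O(n^{-4})=O(1/n)$. Together with Lemma 4, this proves the lemma. $\square$

**Proof of Theorem 1:** Both phases run in polynomial time. By Lemmas 6, 8 and 9, with probability $1-O(1/n)$ neither fails, and the output is a proper $k$-coloring. $\square$

**Remark:** Phase 2 is of interest on its own. Take any graph with any proper $k$-coloring, and reveal the color of each vertex independently with probability $1-(2k)^{-4}$. The proof of Lemma 9, without vertex symbols and with $2k$ in place of $2d$, shows that Phase 2 extends the revealed colors to a proper $k$-coloring with probability $1-O(1/n)$.

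## 3 NP-hardness results

An oblivious adversary can raise $p$ by including independent random edges in $H$. It therefore suffices to prove Theorems 2 and 3 for the largest permitted $p$. We ignore rounding of set sizes in Section 3.3, and the negligible error incurred by sampling with fair coins.

### 3.1 Colorings that withstand leakage

**Lemma 10** *There are a constant $\rho_0>0$, a polynomial time map from 3CNF formulas $\varphi$ to graphs $\Gamma$ with at least $|\varphi|$ vertices, and a randomized polynomial time procedure $\mathsf{Sim}$, with the following properties.*

1. *The graph $\Gamma$ is 3-colorable iff $\varphi$ is satisfiable. Every proper 3-coloring of $\Gamma$ has classes of equal size.*
2. *For every satisfiable $\varphi$ there is a random proper 3-coloring $\tau$ of $\Gamma$ such that the following holds. Let $Y$ be independent of $\tau$ and contain each vertex independently with probability $\rho\le\rho_0$. Then $(Y,\tau|_Y)$ and $(Y,\mathsf{Sim}(\varphi,Y))$ have statistical distance $o(1)$ as $|\varphi|\to\infty$.*

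**Proof:** A *network* is a loopless multigraph of maximum degree three, with a bit on each edge and a constraint at each node on the incident bits. The *view* of a node is the tuple of these bits. A formula $\varphi$ gives a network $\mathcal N_0$ that has a solution iff $\varphi$ is satisfiable: use a node for each clause and a tree of equality nodes for each variable. By padding, we may assume that $\mathcal N_0$ has $\nu\geq|\varphi|$ nodes.

*One round of encoding.* Given a network $\mathcal N$, we construct a network $\mathcal N'$. Each edge becomes three edges, called its *shares*, whose sum modulo 2 represents the original bit. Each node becomes a gadget, as follows.

Write the constraint of the node as $f=0$, where $f$ is a multilinear polynomial over $\mathbb F_2$. Substitute the sums of shares and expand $f$ into terms $g_1+\cdots+g_q$, adding zero terms if needed so that $q\ge2$. Each term involves at most one share of each edge. The gadget copies the shares using equality nodes. It computes each $g_j$ separately, using at most two AND nodes, or a node of degree one if $g_j$ is constant. Finally, it has a cycle with edges $r_1,\ldots,r_q$, whose $j$th node enforces
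$$r_{j+1}=r_j+g_j\qquad(\text{indices modulo }q).$$
Every gadget has at most $\kappa$ nodes, for an absolute constant $\kappa$.

Summing around the cycles shows that a solution of $\mathcal N'$ yields a solution of $\mathcal N$. Conversely, a solution of $\mathcal N$ has a *random lift* to $\mathcal N'$. Choose the shares of each edge uniformly subject to their sum, and choose $r_1$ uniformly in each gadget, all independently. The remaining bits are then determined. The view of any single node in a gadget is a function of at most one share of each original edge and at most one bit $r_j$. Conditioned on all the shares, this bit is uniform and independent of the other gadgets.

*Simulating one round.* Let $Z'$ be a set of nodes of $\mathcal N'$, and let $Z$ be the set of nodes of $\mathcal N$ whose gadgets contain at least two nodes of $Z'$. We claim that the views of $Z'$ in the random lift can be sampled exactly, given only the views of $Z$.

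Consider an edge of $\mathcal N$ with no endpoint in $Z$. The views of $Z'$ involve at most two of its shares, one from each end. These shares are uniform and independent whatever the bit on the edge is. So we may pretend that every such edge carries $0$, use the known bits on the other edges, and sample all the shares. We then fill in the gadgets of $Z$ completely. In every other gadget we compute the one required view, if any, from the shares and a fresh uniform bit. This proves the claim.

Suppose that nodes belong to $Z'$ independently, with probabilities at most $\rho'\le\kappa^{-2}$. Then nodes belong to $Z$ independently, with probabilities at most $\kappa^2\rho'^2/2\le\rho'/2$.

*Recursion.* Apply the encoding $\ell=2\lceil\log_2\nu\rceil$ times, obtaining $\mathcal N_1,\ldots,\mathcal N_\ell$. The last network has at most $\kappa^\ell\nu=\nu^{O(1)}$ nodes. If $\varphi$ is satisfiable, fix a solution of $\mathcal N_0$ and lift it independently in every round.

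Let $Z_\ell$ contain the nodes of $\mathcal N_\ell$ independently, with probabilities at most $\kappa^{-2}$. Define $Z_{\ell-1},\ldots,Z_0$ in turn as above. Then $\Pr[Z_0\ne\emptyset]\le\nu2^{-\ell}\le1/\nu$. If $Z_0=\emptyset$, then $\ell$ applications of the claim sample the views of $Z_\ell$ exactly, without knowledge of any solution.

*From networks to graphs.* Write each constraint of $\mathcal N_\ell$ as at most eight clauses, and apply the standard reduction from 3SAT to 3-coloring (see [11]). It has a palette triangle, two literal vertices for each bit, and a constant-size gadget for each clause. To obtain $\Gamma$, attach to every vertex two new vertices that form a triangle with it. These triangles partition $V(\Gamma)$, which proves the first property.

The random solution of $\mathcal N_\ell$ gives a coloring $\tau$, in which we complete every gadget and every attached triangle by a fixed rule. The palette and its attached vertices have fixed colors. Every other vertex can be assigned to a node of $\mathcal N_\ell$ whose view determines its color, with at most $\kappa'$ vertices per node, for an absolute constant $\kappa'$.

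Set $\rho_0=1/(\kappa^2\kappa')$. Given $Y$, the procedure $\mathsf{Sim}$ lets $Z_\ell$ be the set of nodes that have an assigned vertex in $Y$. It samples their views and computes the colors of $Y$. If $Z_0\neq\emptyset$, it outputs arbitrary colors. The statistical distance is at most $1/\nu$. $\square$

### 3.2 Hardness of coloring

**Proof of Theorem 2:** Take $c=\rho_0/2$. Given $\varphi$, let $\Gamma$ be the graph of Lemma 10, and let $3t$ be its number of vertices. Put $m=t^3$, $n=km$ and $p=ck/n=c/m$.

The graph $H$ consists of $\Gamma$ and a complete $k$-partite graph with parts $P_1,\ldots,P_k$. The first three parts have size $m-t$ and the others have size $m$. We also join every vertex of $\Gamma$ to every vertex of $P_4\cup\cdots\cup P_k$. Then $H$ is $k$-colorable iff $\varphi$ is satisfiable.

Suppose that $\varphi$ is satisfiable. The adversary draws the coloring $\tau$ of Lemma 10 and extends it by giving color $a$ to $P_a$. It places $H$ on $V$ by a uniformly random bijection that carries this coloring to $\sigma$. The input is then a uniformly random relabeling of $H\cup R$.

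We show how to sample this input from $\varphi$ alone, up to statistical distance $o(1)$. The expected number of random edges inside $\Gamma$ is $O(t^2p)=o(1)$, so we omit them. Every other edge of $R\setminus H$ joins $\Gamma$ to $P_1\cup P_2\cup P_3$. Each vertex of $\Gamma$ has exactly $2(m-t)$ potential edges of this kind, whatever its color. The set $Y$ of vertices that receive at least one is therefore independent of $\tau$, and contains each vertex independently with probability
$$\rho=1-(1-p)^{2(m-t)}\le2c=\rho_0 .$$
Sample $Y$ and obtain its colors from $\mathsf{Sim}$. For a vertex of $Y$ with color $a$, sample its edges to the parts $P_b$ with $b\in\{1,2,3\}\setminus\{a\}$, conditioned on at least one being present. Add these edges to $H$ and relabel at random.

Run the supposed algorithm on this graph, and accept if it returns a proper $k$-coloring. If $\varphi$ is satisfiable, we accept with probability at least $\eta-o(1)$. Otherwise we never accept, since the graph contains a copy of $H$. Repetition gives $NP\subseteq BPP$. $\square$

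### 3.3 Hardness of finding independent sets

A coloring must deal with every vertex, but an independent set may ignore most of them. The adversary can therefore offer many interchangeable candidates for each planted vertex. Enough of them will be missed by the random edges to hide the true one.

**Proof of Theorem 3:** Let $\Gamma$ be a graph on $t$ vertices, in which we seek an independent set of size $\ell\le t$. Put
$$n=t^{10/\epsilon},\qquad q=n^{1-\epsilon/2},\qquad p=(1-\epsilon)\ln n/\alpha n .$$
The graph $H$ has a clique $Q_x$ of size $q$ for each vertex $x$ of $\Gamma$. The cliques $Q_x$ and $Q_y$ are completely joined when $xy\in\Gamma$. There is also an independent set $S_0$ of size $\alpha n-\ell$, with no edges to the cliques. Each remaining vertex is adjacent to all other vertices. Since $tq=o(n)$, these sets fit for large $n$. The graph $H$ has an independent set of size $\alpha n$ iff $\Gamma$ has one of size $\ell$.

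Let $G^*$ be obtained from $H$ by adding each pair between $S_0$ and $\bigcup_xQ_x$ independently with probability $p$, and then relabeling at random. This graph can be sampled from $\Gamma$ and $\ell$ alone.

Suppose that $\Gamma$ has an independent set $I$ of size $\ell$. The adversary picks a uniformly random $v_x\in Q_x$ for each $x\in I$. It places $H$ on $V$ by a uniformly random bijection that carries $S_0\cup\{v_x:x\in I\}$ to $S$. The resulting input $G$ differs from $G^*$ in two ways.

First, $G$ may contain random edges from the vertices $v_x$ to other vertices of the cliques. Their expected number is at most $t^2qp=O(n^{-3\epsilon/10}\ln n)=o(1)$.

Second, in each clique $Q_x$ with $x\in I$, one uniformly random vertex is forced to have no edge to $S_0$. In $G^*$, a given vertex of $Q_x$ has no such edge with probability
$$\pi=(1-p)^{|S_0|}\ge(1-o(1))\,n^{-1+\epsilon}.$$
Let $\xi$ count the vertices of $Q_x$ with no edge to $S_0$. Under the law of $G^*$, it has distribution $\mathrm{Bin}(q,\pi)$. The likelihood ratio between the two laws of the edges from $Q_x$ to $S_0$ is $\xi/(q\pi)$. Their statistical distance is therefore at most
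$$\mathbb E\left|\frac{\xi}{q\pi}-1\right|\le(q\pi)^{-1/2}=O(n^{-\epsilon/4}).$$
These edge sets are independent for different cliques, and there are at most $t=n^{\epsilon/10}$ cliques. The total distance is $o(1)$.

The supposed algorithm thus finds an independent set of size $\alpha n$ in $G^*$ with probability at least $\eta-o(1)$. If $\Gamma$ has no independent set of size $\ell$, then $G^*$ has none of size $\alpha n$. Again repetition gives $NP\subseteq BPP$. $\square$

## 4 Conclusions

For balanced $k$-coloring with constant $k\ge 3$, and assuming $NP\not\subseteq BPP$, the number of random edges needed is of order $n$ against an oblivious adversary and of order $n\log n$ against an adaptive one. For independent sets of linear size, the two adversaries have the same threshold.

Theorems 1 and 2 leave a gap between $k$ and $k^2$ in the required degree. An oblivious adversary can produce the purely random planted model at any higher density. For large $k$, that model is conjectured to have a hard range of average degrees extending up to $(k-1)^2$ [17]. This suggests that Theorem 1 has the correct dependence on $k$, but we have no proof.

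We have not treated bisection, the third problem in [9]. There the balance constraint couples all the vertices, and it is not clear what should replace a safe coloring.

## A Technical lemmata

We use the following result of Le, Levina and Vershynin [18, Theorem 2.1].

**Theorem 11** *Let $A$ be the adjacency matrix of an $n$-vertex random graph with independent edges of probabilities $p_{ij}$, and let $d=\max np_{ij}$. For every $r\ge1$, the following holds with probability at least $1-n^{-r}$. Take any set of at most $10n/d$ vertices and reduce the weights of their incident edges arbitrarily. If the resulting weighted graph has adjacency matrix $A'$ and maximum degree $d'$, then*
$$\|A'-\mathbb EA\|\le C_1r^{3/2}\big(\sqrt d+\sqrt{d'}\big),$$
*where $C_1$ is an absolute constant.*

**Proof of Lemma 4:** Let $B_0$ be the set of vertices $v$ whose number of neighbors in some class $V_b$, with $b\ne\sigma(v)$, differs from $\Delta$ by more than $\Delta/20$. Starting from $B=B_0$, repeatedly add to $B$ a vertex that has more than $\Delta/20$ neighbors in $B$. When no such vertex remains, let $K=V\setminus B$. Property 2 of Definition 1 holds by construction.

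*The set $B_0$ is small.* Fix $a\ne b$. The vertices of $V_a$ have deviant degree into $V_b$ independently, each with probability at most $\theta=2e^{-\Delta/1200}$, by the Chernoff bound. Put
$$\beta=\frac{\gamma}{2k^2}=\frac1{32C^4k^{10}},\qquad t=\lfloor\beta m\rfloor+1 .$$
For $C$ large enough, $e\theta/\beta\le e^{-k}$ for all $k\ge3$. If $|B_0|>\gamma m/2$, then some ordered pair $(a,b)$ has at least $t$ deviant vertices. This has probability at most
$$k^2\binom mt\theta^t\le k^2(e\theta/\beta)^t\le k^2e^{-kt}.$$
Now $kt\ge\max\{k,\beta n\}\ge(k^{10}\beta n)^{1/11}=(n/32C^4)^{1/11}$, so the probability is $O(n^{-4})$.

*Small sets are sparse.* Let $1\le x\le\gamma m$ and $j=\lceil\Delta x/40\rceil$. The probability that some $x$ vertices span at least $j$ edges is at most
$$\binom nx\left(\frac{ex^2p}{2j}\right)^j\le\left(\frac nx\right)^{2x}\left(\frac{20ekx}{n}\right)^j\le\left(\frac xn\right)^{(\Delta/80-2)x}\le n^{-5}.$$
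The second inequality uses $x/n\le\gamma\le(20ek)^{-2}$. The third uses $\Delta\ge560$, together with $(x/n)^x\le1/n$ for $1\le x\le n/e$. So with probability at least $1-n^{-4}$, no such set exists for any $x\le\gamma m$.

Suppose that $|B_0|\le\gamma m/2$ and that small sets are sparse in this sense. If $B_0$ is empty, then so is $B$. Otherwise the process adds fewer than $|B_0|$ vertices. Indeed, after $|B_0|$ additions we would have a set of $x=2|B_0|\le\gamma m$ vertices spanning more than $\Delta x/40$ edges. In both cases $|B|\le\gamma m$, which is Property 1.

*The spectral bound.* We have $|B|\le\gamma m\le10n/d$. After the edges incident to $B$ are given weight zero, the maximum degree is at most $1.05d$. By Theorem 11 with $r=4$, except with probability $n^{-4}$, the principal submatrix of $A-\mathbb EA$ on $K$ has norm $O(\sqrt d)=O(\Delta/\sqrt C)$, with an absolute implied constant. For $C$ large enough this is at most $\Delta/5$, which is Property 3. $\square$
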